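# Testing Linear Models and Independence in External Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distribution testing when $m$ records from a domain of size $D\le m$ are stored on disk in $N$ blocks, in an adversarial order, and the algorithm pays for each block it reads. Andoni, Indyk, Onak and Rubinfeld showed that roughly $\sqrt N$ reads suffice to compare such data with one known distribution. They asked which other problems benefit from blocks.

We answer this question for linear models. Given a subspace of dimension $k$, the task is to decide whether the empirical distribution lies in the subspace or is $\epsilon$-far from it. For every sufficiently small constant $\epsilon$, the complexity in the worst case over subspaces is
$$\tilde\Theta\Big(\min\big\{N,\ \ \sqrt D+(kD)^{1/3},\ \ \sqrt N+k^{1/2}N^{1/4}\big\}\Big)$$
block reads. The last term is specific to external memory. It shows that a model with almost $N^{3/2}$ free parameters can be tested without reading most of the $N$ blocks.

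The same methods apply to testing independence over $[n]\times[n']$. When $n'\le n^{2/3}$, $m\ge nn'$ is a power of two, and $\epsilon$ is a sufficiently small constant, the complexity is $\tilde\Theta(\min\{N,\ n^{2/3}n'^{1/3},\ n^{1/2}N^{1/4}\})$.

## 1 Introduction

A disk returns records in blocks of size $B$, so an algorithm that asks for one random record receives $B-1$ others at no extra cost. These records may be strongly correlated, since we have no control over the order in which the data were written. Andoni, Indyk, Onak and Rubinfeld [1] discovered that they can nevertheless be useful. For distinctness, uniformity and identity testing, roughly $\sqrt N$ of the $N=m/B$ blocks suffice. This saves a factor of about $\sqrt B$ when $m$ is comparable to the domain size.

In these three problems, the tester knows in advance how often each element is allowed to occur. Any block with too many copies of an element is grounds for rejection, so every block of a valid input is forced to be diverse. Most statistical hypotheses do not provide this knowledge. To say that several tables agree, or that two attributes are independent, leaves many frequencies unspecified. Do blocks still help, and how does the gain depend on the number of unknowns?

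**Our Results.** The input is a sequence of $m$ records from $[D]$, where $D\le m$. Let $P$ be its empirical distribution and $P_\alpha$ that of block $\alpha$, so that $P=\frac1N\sum_\alpha P_\alpha$. We count only block reads. A tester may be adaptive and must be correct with probability $2/3$ for every ordering of the records. The notation $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hides powers of $\log m$. We consider two problems:

- *Linear models:* given a subspace $V\subseteq\mathbb R^D$ of dimension at most $k\le D$, is $P\in V$, or is $\|P-v\|_1\ge\epsilon$ for every $v\in V$?
- *Independence:* when the domain is $[n]\times[n']$ with $2\le n'\le n$, is $P$ a product distribution, or is it $\epsilon$-far in $\ell_1$ from all of them?

Define
$$F(k,D,N)=\min\Big\{N,\ \max\big(\sqrt D,(kD)^{1/3}\big),\ \max\big(\sqrt N,k^{1/2}N^{1/4}\big)\Big\}.$$
For constant $\epsilon$, every linear model can be tested with $\tilde O(F)$ reads (Theorem 3.1). For a sufficiently small constant $\epsilon$ and every choice of the other parameters, some model requires $\tilde\Omega(F)$ reads (Theorem 5.1).

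The first term of $F$ is the cost of reading everything. The second is the main memory complexity of testing histograms with $k$ given intervals [7]. The third measures what blocks contribute. Identity testing is the case $k=1$, and its bound of $\sqrt N$ persists for up to $\sqrt N$ unknown parameters. Beyond that point, the third term is the geometric mean of $k$ and $\sqrt N$.

For independence, $O(n^{2/3}n'^{1/3})$ samples are optimal in main memory for constant $\epsilon$ [2, 7]. We give a tester that reads
$$\tilde O\big(\sqrt N+n^{1/2}N^{1/4}+(nn')^{1/3}N^{1/6}\big)$$
blocks (Theorem 4.1). When $m$ is a power of two and $\epsilon$ is small, we also prove a lower bound of $\tilde\Omega(\min\{N,n^{2/3}n'^{1/3},n^{1/2}N^{1/4}\})$. Together with the main memory bound, these results settle the case $n'\le n^{2/3}$. A gap remains for larger $n'$.

Our testers first learn an *envelope*, that is, a vector that dominates $P$ and has small total mass. This step builds on the flattening method of Diakonikolas and Kane [7], on iterated estimation of leverage scores [4], and on Lewis weights [5]. The testers then count weighted collisions between blocks, after a pretest modeled on that of [1].

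The lower bound uses moment matching [10, 12] and the classical idea of masking light elements by heavy ones [3]. Its main ingredient is a way of cutting the copies of each element into runs of many different lengths. A discrepancy among single records then looks like a small fraction of one long run. The interpolation at perfect squares that we use is familiar from approximate degree [11].

We know of no published block-read bounds for these composite problems. Garg et al. [8] study a related model with a few samples from each of many sources, where the goal is to match the main memory bounds.

**Applications to Other Problems.** Linear models include histograms with given intervals, invariance under a known group of symmetries, and the hypothesis that a label has a prescribed distribution given a key. They also include the hypothesis that $t$ equally large tables over $[n]$ have the same distribution [9], for which $k=n$ and $D=nt$. For example, $n$ tables of $n$ records each can be compared with $\tilde O(n/B^{1/4})$ block reads for constant $\epsilon$. The main memory bound for $n$ distributions over $[n]$ is $\Theta(n)$ samples [7].

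In all these examples, $V$ is spanned by nonnegative vectors with disjoint supports. Discarding negative coefficients and renormalizing shows that the distance to $V$ is within a factor of two of the distance to the distributions in $V$.

## 2 Envelopes: Bounding the Distribution from Above

We begin with a step that uses only one random record per read. Inequalities between vectors are coordinatewise, and we assume $V\ne\{0\}$.

For $w>0$, let $\langle x,y\rangle_w=\sum_i x_iy_i/w_i$. Let $a_1,\dots,a_D$ be the rows of a matrix whose columns are a basis of $V$, and put $M(w)=\sum_i a_ia_i^{\top}/w_i$. The projection $\Pi$ onto $V$ that is orthogonal for $\langle\cdot,\cdot\rangle_w$ has entries $\Pi_{ij}=a_i^\top M(w)^{-1}a_j/w_j$. Write $\tau_i=\Pi_{ii}$. Direct calculation and the Cauchy–Schwarz inequality give
$$\sum_i\tau_i\le k,\qquad \sum_j w_j\Pi_{ij}^2=w_i\tau_i,\qquad \Pi_{ij}^2\le w_i\tau_i\cdot\frac{\tau_j}{w_j}.\tag{1}$$

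Fix $R\ge1$ and set $\kappa=1+k/R$. Call $w$ *regular* if $\tau_i\le Rw_i$ for all $i$.

**Lemma 2.1.** *For every $u>0$ there is a regular $w\ge u$ with $\|w\|_1\le\|u\|_1+k/R$.*

*Proof.* Minimize $\log\det M(w)+R\|w\|_1$ over $w\ge u$. The minimum is attained, since the first term is bounded below by a constant minus $k\,|\log\|w\|_1|$. The $i$-th partial derivative is $R-\tau_i/w_i$. At the minimum it is nonnegative, and it vanishes if $w_i>u_i$. Thus $w$ is regular and $w_i\le u_i+\tau_i/R$. Summing over $i$ proves the claim. □

**Theorem 2.2.** *From $\tilde O(R)$ random records one can compute a vector $w$ with all $w_i\ge\kappa/D$ and the following guarantee. If $P\in V$, then with probability at least $0.99$ we have $P\le w$ and $\|w\|_1\le32\kappa$.*

*Proof.* Start with the vector obtained from Lemma 2.1 for $u_i=1+\kappa/D$. Then perform $\lceil\log_2\log_2(D+2)\rceil$ rounds. In each round, let $\hat P$ be the empirical distribution of $s=O(R\log(D+2))$ fresh records, and set
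$$e_i=\sqrt{w_i\tau_i/R},\qquad u_i=|(\Pi\hat P)_i|+e_i+\kappa/D .$$
Replace $w$ by the vector $w'$ that Lemma 2.1 gives for this $u$.

Suppose that $P\in V$ and that $P\le w$ at the start of a round. Then $(\Pi\hat P)_i$ is an average of $s$ independent variables with mean $(\Pi P)_i=P_i$. By (1) and regularity, these variables have second moment at most $Re_i^2$ and absolute value at most $Re_i$. By Bernstein's inequality, $|(\Pi\hat P)_i-P_i|>e_i$ has probability at most $2e^{-s/(4R)}$. We may therefore assume that this never happens, for any $i$ in any round.

It follows that $P\le u\le w'$. Since $\sum_ie_i\le\sqrt{\|w\|_1k/R}$, we also get
$$\|w'\|_1\le 1+2\sum_i e_i+\kappa+k/R\le2\kappa+2\sqrt{\kappa\|w\|_1}\le4\sqrt{\kappa\|w\|_1}.$$
So each round replaces the ratio $\|w\|_1/(16\kappa)$ by at most its square root. The ratio starts below $D+2$ and ends at most $2$. □

## 3 Testing Linear Models

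In this section we show that an envelope of mass $O(\kappa)$ allows us to finish with $O(\kappa\sqrt N/\epsilon^2)$ further reads.

**Theorem 3.1.** *Let $V\subseteq\mathbb R^D$ have dimension at most $k$, and let $0<\epsilon\le1$. There is an algorithm that reads*
$$\tilde O\Big(\min\Big\{\frac{\sqrt N}{\epsilon^2}+\frac{k^{1/2}N^{1/4}}{\epsilon},\ \ \frac{\sqrt D}{\epsilon^2}+\frac{(kD)^{1/3}}{\epsilon^{4/3}}\Big\}\Big)$$
*blocks, and:*

- *accepts with probability at least $2/3$ if $P\in V$;*
- *rejects with probability at least $2/3$ if $P$ is $\epsilon$-far from $V$.*

The algorithm appears in Figure 1. We choose $R$ at the end of the analysis.

> **LINEAR-TEST**$(V,\epsilon,R)$
>
> Let $H=\min(N,D/\kappa)$, $\eta=\epsilon^2/(3200\kappa)$ and $Q=\lceil110\sqrt H/\eta\rceil$.
>
> **Pretest**
> 1. Compute $w$ by Theorem 2.2. Reject if $\|w\|_1>32\kappa$.
> 2. Draw two lists of $Q$ blocks each, independently and with replacement. Call a block *good* if $P_\alpha\le Nw$. Reject if some drawn block is not good.
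> 3. Let $X$ and $X'$ be the averages of $P_\alpha$ over the two lists. Reject if $\langle X,X'\rangle_w>2$.
>
> **Test**
>
> 4. Reject if $\langle X-\Pi X,\ X'-\Pi X'\rangle_w>\eta$. Otherwise accept.

Figure 1: Testing a linear model with block reads.

### 3.1 Analysis: Proof of Theorem 3.1

Covariance operators and their Frobenius norms $\|\cdot\|_F$ are taken with respect to $\langle\cdot,\cdot\rangle_w$.

**Fact 3.2.** *Let $U,U'$ be independent and identically distributed vectors with mean $z$ and covariance $C$, where $\|C\|_F\le\nu$. With probability at least $0.99$,*
$$\big|\langle U,U'\rangle_w-\|z\|_w^2\big|\le\tfrac12\|z\|_w^2+110\nu .$$

*Proof.* The mean of $\langle U,U'\rangle_w$ is $\|z\|_w^2$. Its variance is $2\langle z,Cz\rangle_w+\|C\|_F^2\le2\nu\|z\|_w^2+\nu^2$. Apply Chebyshev's inequality, together with $10\sqrt{2\nu}\,\|z\|_w\le\frac12\|z\|_w^2+100\nu$. □

**Lemma 3.3.** *Let $\alpha$ be uniform on a set of blocks that all satisfy $P_\alpha\le Hw$, and let $\bar P=\mathbb E\,P_\alpha$. Then the covariance of $P_\alpha$ has Frobenius norm at most $\sqrt H\,\|\bar P\|_w$.*

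*Proof.* The covariance lies between $0$ and the second moment operator $\Gamma$ in the semidefinite order, so it suffices to bound $\|\Gamma\|_F$. Let $\beta$ be an independent copy of $\alpha$. Since $P_\beta$ is a distribution, $0\le\langle P_\alpha,P_\beta\rangle_w\le H$. Hence
$$\|\Gamma\|_F^2=\mathbb E\langle P_\alpha,P_\beta\rangle_w^2\le H\,\mathbb E\langle P_\alpha,P_\beta\rangle_w=H\|\bar P\|_w^2.\qquad\square$$

Every good block satisfies $P_\alpha\le Hw$, because also $P_\alpha(i)\le1\le(D/\kappa)w_i$. Condition on passing Step 2. The drawn blocks are then independent and uniform among the good ones. Let $\bar P$ be the mean of the good blocks and let $z=\bar P-\Pi\bar P$.

Averaging $Q$ blocks divides the covariance by $Q$, and an orthogonal projection does not increase its Frobenius norm. Therefore, with probability at least $0.98$, both of the following hold:
$$\big|\langle X,X'\rangle_w-\|\bar P\|_w^2\big|\le\tfrac12\|\bar P\|_w^2+\eta\|\bar P\|_w,\tag{2}$$
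$$\big|\langle X-\Pi X,X'-\Pi X'\rangle_w-\|z\|_w^2\big|\le\tfrac12\|z\|_w^2+\eta\|\bar P\|_w.\tag{3}$$

**Lemma 3.4.** *If $P\in V$, the algorithm accepts with probability at least $0.97$.*

*Proof.* Suppose the conclusion of Theorem 2.2 holds. Then $P_\alpha\le NP\le Nw$, so all blocks are good. Thus $\bar P=P$, $z=0$ and $\|P\|_w^2\le\sum_iP_i=1$. By (2) and (3), Steps 3 and 4 pass. □

**Lemma 3.5.** *If $P$ is $\epsilon$-far from $V$, the algorithm rejects with probability at least $0.98$.*

*Proof.* Fix any $w$ that passes Step 1. If at least an $\epsilon/4$ fraction of the blocks are not good, Step 2 rejects with probability at least $0.99$, since $H\ge1/2$ gives $Q\ge100/\epsilon$.

Otherwise $\|P-\bar P\|_1\le\epsilon/2$, and so $\|z\|_1\ge\epsilon/2$. By Cauchy–Schwarz, $\|z\|_w^2\ge\|z\|_1^2/\|w\|_1\ge25\eta$. If $\|\bar P\|_w\ge3$, then (2) makes Step 3 reject. If $\|\bar P\|_w<3$, then by (3) the statistic in Step 4 is at least $12.5\eta-3\eta>\eta$. □

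The number of reads is $\tilde O(R)+O(\min\{\kappa\sqrt N,\sqrt{\kappa D}\}/\epsilon^2)$. Taking $R=k^{1/2}N^{1/4}/\epsilon$ gives the first bound of the theorem, and taking $R=(kD)^{1/3}/\epsilon^{4/3}$ gives the second. This completes the proof of Theorem 3.1.

## 4 Testing Independence

Product distributions do not form a subspace. However, envelopes for the two marginals multiply to give an envelope for their product.

**Theorem 4.1.** *For constant $\epsilon>0$ and $n'\le n$, independence over $[n]\times[n']$ can be tested with $\tilde O(\sqrt N+n^{1/2}N^{1/4}+(nn')^{1/3}N^{1/6})$ block reads.*

### 4.1 Analysis: Proof of Theorem 4.1

Apply Theorem 2.2 to the two marginals, with $V=\mathbb R^n$ and $V=\mathbb R^{n'}$. Reject if either resulting vector $w^1,w^2$ exceeds its mass bound. Let $w=w^1\otimes w^2$. Its mass is at most
$$\Lambda=1024\,(1+n/R)(1+n'/R).$$
Call a block good if $P_\alpha\le Nw$ and its two marginals are at most $Nw^1$ and $Nw^2$. All lists below consist of $Q$ independent blocks, where $Q$ is a large constant times $\Lambda\sqrt N/\epsilon^2$. Reject whenever a drawn block is not good.

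Let $\bar P$ be the mean of the good blocks, with marginals $\bar a,\bar b$. Run Step 3 of Figure 1 three times: for the joint distribution with weights $w$, and for the marginals with weights $w^1$ and $w^2$. If $P$ is a product, then with high probability $P\le w$, all blocks are good, and all three checks pass. In general, as in Lemma 3.5, we reject with high probability unless $\|P-\bar P\|_1\le\epsilon/2$ and $\bar P,\bar a,\bar b$ all have weighted norm below $3$. Assume these conditions.

Draw three fresh lists. Let $X_1$ be the average of the first list, $X_2$ the first marginal of the average of the second, and $X_3$ the second marginal of the average of the third. By Lemma 3.3, their covariances $C_1,C_2,C_3$ have Frobenius norm at most $\nu_0=3\sqrt N/Q\le1$.

The vector $U=X_1-X_2\otimes X_3$ has mean $z=\bar P-\bar a\otimes\bar b$ and covariance
$$C_1+C_2\otimes C_3+C_2\otimes\bar b\bar b^{*}+\bar a\bar a^{*}\otimes C_3 ,$$
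where $\bar a\bar a^*$ is the rank-one operator of $\bar a$. This covariance has Frobenius norm at most $\nu_0+\nu_0^2+18\nu_0\le20\nu_0$.

If $P$ is a product, then $z=0$. If $P$ is $\epsilon$-far from every product, then $\|z\|_1\ge\epsilon/2$, so $\|z\|_w^2\ge\epsilon^2/(4\Lambda)$. Draw an independent copy $U'$ and reject if $\langle U,U'\rangle_w>\epsilon^2/(16\Lambda)$. By Fact 3.2, this is correct with probability at least $0.99$.

The cost is $\tilde O(R+\Lambda\sqrt N)$. Taking $R=n^{1/2}N^{1/4}+(nn')^{1/3}N^{1/6}$ completes the proof of Theorem 4.1.

## 5 Lower Bounds

We now show that the term $k^{1/2}N^{1/4}$ is necessary, as are the other terms of $F$.

**Theorem 5.1.** *There is an absolute constant $\epsilon>0$ for which the following hold for every block size $B$ dividing $m$.*

*(a) If $1\le k\le D\le m$ and $D\ge2$, some subspace of $\mathbb R^D$ of dimension at most $k$ requires $\tilde\Omega(F(k,D,N))$ block reads to test.*

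*(b) If $2\le n'\le n$ and $m\ge nn'$ is a power of two, testing independence requires $\tilde\Omega(G)$ block reads, where $G=\min\{N,\ n^{2/3}n'^{1/3},\ n^{1/2}N^{1/4}\}$.*

Part (b) is tight for $n'\le n^{2/3}$. If $G$ equals its first or second term, read everything or use the tester of [7]. Otherwise $n^{2/3}\le N\le n^2$, and $n^{1/2}N^{1/4}$ is the largest term in Theorem 4.1.

Throughout this section, $m$ exceeds a large constant and $L=\lceil2\log_2m\rceil$. Both parts follow from one construction.

**Proposition 5.2.** *There are constants $C_0\ge 2$ and $\epsilon_0>0$ with the following property. Let $c\ge2$ and $T\ge L^{10}$ be powers of two, and let $K=cT^3$. Suppose that $N\ge c^2T^2$ and $m\ge C_0Kc$. Let $V$ consist of the vectors on $([K]\times[c])\cup\{\bot\}$ that are constant on each of the $K$ rows. There are two random inputs such that:*

- *with probability at least $0.95$ the first lies in $V$, and with probability at least $0.95$ the second is $\epsilon_0$-far from $V$; in each of these events, at least half of the records equal $\bot$;*
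- *for any algorithm reading at most $cT^2/L^{10}$ blocks, the two acceptance probabilities differ by at most $0.1$.*

### 5.1 Rows, Runs and Observations

We store the copies of each element in *runs*, and the algorithm will see each run independently with probability $p$, where
$$0<p\le 1/(cL^9).$$
Let $W$ be the power of two in $[L^5,2L^5)$. The allowed run lengths are $T_0=1$ and $T_j=2^{j-1}W$ for $1\le j\le J$, where $T_J=T$. Note that $J\le L$. Put $r_j=T_j/T_{j-1}$.

A *configuration* of a row is a nonnegative integer vector $v$, where $v_{y,j}$ counts the runs of length $T_j$ in cell $y\in[c]$. Its *weight* is its total number of records. It is *flat* if all $c$ cells have the same number of records. Its *observation* is obtained by keeping each run independently with probability $p$.

We identify distributions of observations with their generating functions in variables $\zeta_{y,j}$. For $f=\sum_vf_v\zeta^v$, we use the submultiplicative norms
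$$\|f\|=\sum_v|f_v|,\qquad \|f\|_*=\sum_v2^{|v|}|f_v|,$$
where $|v|$ is the $\ell_1$ norm. Put $\theta_{y,j}=\log(1-p+p\zeta_{y,j})$ and $\theta(v)=\sum v_{y,j}\theta_{y,j}$. The observation of $v$ has generating function $e^{\theta(v)}$, and $\|\theta(v)\|\le\|\theta(v)\|_*\le4p|v|$.

**Fact 5.3.** *For $i\in[L]$, let $\ell_i=\prod_{j\in[L]\setminus\{i\}}j^2/(j^2-i^2)$. Then $|\ell_i|\le2$. If $\varphi$ is an entire function with values in a Banach space and $\|\varphi(z)\|\le1$ for $|z|\le4L^2$, then*
$$\Big\|\varphi(0)-\sum_i\ell_i\varphi(i^2)\Big\|\le3L\,4^{-L}.$$

*Proof.* We have $|\ell_i|=2(L!)^2/((L-i)!\,(L+i)!)\le2$. By Lagrange interpolation, the Taylor terms of degree below $L$ contribute no error. By Cauchy's estimate, the term of degree $d\ge L$ contributes at most $(4L^2)^{-d}\cdot2L\cdot L^{2d}$. Sum over $d$. □

Let $h^2$ denote squared Hellinger distance. It is jointly convex, subadditive over independent coordinates, and does not increase when a common random map is applied. Total variation distance is at most $\sqrt2\,h$, and $h^2(\mathrm{Poi}(a),\mathrm{Poi}(b))\le(a-b)^2/(2b)$.

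Say that a distribution $\mathcal N$ on configurations *resembles* $\mathcal Y$ if the observation of $\mathcal N$ is within $O(2^{-L})$, in $\ell_1$, of a distribution whose $h^2$ distance from the observation of $\mathcal Y$ is $O(1/(L^2K))$. This relation is preserved under taking mixtures.

### 5.2 Hiding a Discrepancy

For $S\subseteq[c]$, let $e_{S,j}$ be the configuration with one run of length $T_j$ in each cell of $S$. Let $\bar S$ be the complement of $S$. Define two basic distributions:

- $\pi_\lambda$ is the law of $2\lambda e_{S,0}$ for uniformly random $S$;
- $\upsilon_\lambda$ is the point mass at the flat configuration $\lambda e_{[c],0}$.

The next lemma hides $\pi_\lambda$ at a polylogarithmic cost in weight.

**Lemma 5.4.** *For each integer $\lambda\in[L^2,2L^4]$ there are distributions $\mathcal N_\lambda,\mathcal Y_\lambda$ of expected weight at most $11cL^2\lambda$ such that $\mathcal Y_\lambda$ is supported on flat configurations, $\mathcal N_\lambda\ge\pi_\lambda/2$, and $\mathcal N_\lambda$ resembles $\mathcal Y_\lambda$.*

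*Proof.* **Construction.** For $1\le j\le J$, the configuration
$$g_{S,j}=r_je_{S,j-1}+e_{\bar S,j}$$
is flat, with $T_j$ records per cell. Writing $d_j=e_{S,j}-e_{\bar S,j}$, we have $g_{S,j}-g_{\bar S,j}=r_jd_{j-1}-d_j$. Hence, by telescoping,
$$d_0-\sum_{j=1}^J\frac{g_{S,j}-g_{\bar S,j}}{T_j}=\frac{d_J}{T}.\tag{4}$$
So fractional multiples of flat configurations turn a discrepancy of one short run into $1/T$ of a long run.

We imitate these fractional multiples as follows. For such a configuration $g$ and for $|\gamma|\le\beta$, let
$$Z(g,\beta,\gamma)=\Big(\sum_{i=1}^L i^2X_i\Big)g,\qquad X_i\sim\mathrm{Poi}\Big(\frac{2\beta+\gamma\ell_i}{i^2}\Big)\ \text{independent}.$$
Its observation has generating function $\exp\big(\sum_i(2\beta+\gamma\ell_i)\varphi(i^2)\big)$, where $\varphi(z)=(e^{z\theta(g)}-1)/z$. Since $\|\theta(g)\|\le4pcW\le8L^{-4}$, Fact 5.3 applies to $\varphi$. Thus replacing $Z(g,\beta,0)$ by $Z(g,\beta,\gamma)$ multiplies the generating function by
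$$\exp(\gamma\theta(g)+\xi),\qquad\text{where }\|\xi\|\le3L4^{-L}|\gamma|.\tag{5}$$

Let $\beta_j=\lambda/T_j$, so that $\sum_{j\ge1}\beta_j\le4/L$. Choose $S$ uniformly and $X_0\sim\mathrm{Poi}(1/T)$. With all Poisson variables independent, define
$$\mathcal Y_\lambda:\quad\lambda e_{[c],0}+\sum_{j=1}^J\big[Z(g_{S,j},\beta_j,0)+Z(g_{\bar S,j},\beta_j,0)\big]+L^2X_0\,e_{[c],J},$$
$$\mathcal N_\lambda:\quad2\lambda e_{S,0}+\sum_{j=1}^J\big[Z(g_{S,j},\beta_j,-\beta_j)+Z(g_{\bar S,j},\beta_j,\beta_j)\big]+L^2X_0\,e_{[c],J}.$$
The first configuration is flat. Each $Z$ term has expected weight at most $4L\beta_j\cdot cT_j=4cL\lambda$, which gives the weight bound. The Poisson means sum to $O(1/L)$. So all Poisson variables vanish with probability at least $1/2$, and $\mathcal N_\lambda\ge\pi_\lambda/2$.

**Moving the discrepancy to long runs.** Given $S$, write the generating function of the observation of $\mathcal Y_\lambda$ as $A_S\Psi$, where $\Psi$ comes from the term $L^2X_0e_{[c],J}$. Put $\mu=\lambda/T$. Since $2e_{S,0}=e_{[c],0}+d_0$, equations (4) and (5) show that the generating function for $\mathcal N_\lambda$ is within $O(4^{-L})$ of
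$$A_S\Psi\,e^{\mu\theta(d_J)}.$$
Complementing $S$ preserves $A_S$ and negates $d_J$. When averaging over $S$, we may therefore replace the exponential by $\cosh(\mu\theta(d_J))$.

**Limiting what is revealed about $S$.** Generate the observation of the $Z$ terms of $\mathcal Y_\lambda$ in the following way. For each copy of $g_{S,j}$ or $g_{\bar S,j}$ and each cell, toss $r_j$ coins of bias $p$. If the cell holds a single run, use only the first coin. Let $I$ be the set of cells in which any coin, used or not, comes up heads.

The set $I$ is independent of $S$. Given $I$, the observation of these terms depends on $S$ only through $S\cap I$. Thus $A_S=\mathbb E_I\,A_{I,S\cap I}$ for suitable probability generating functions $A_{I,S\cap I}$. Moreover,
$$\mathbb E|I|\le cp\sum_{j\ge1}4L\beta_jr_j\le8cpL\lambda\le1,$$
so $\mathbb E|I|^2\le c$.

Write $\theta_y=\theta_{y,J}$, and let $x_y=\pm1$ according to whether $y\in S$. Averaging over the signs outside $I$ turns $\cosh(\mu\theta(d_J))$ into $e^\Phi$, where
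$$\Phi=\log\cosh\Big(\mu\sum_{y\in I}x_y\theta_y\Big)+\sum_{y\notin I}\log\cosh(\mu\theta_y).$$
It remains to compare $\Psi e^\Phi$ with $\Psi$, for fixed $I$ and $S\cap I$.

**Comparing the long runs.** The absolute values of the Taylor terms of $\log\cosh z$ sum to $-\log\cos|z|$, which is at most $|z|^2$ for $|z|\le1$. Hence
$$\|\Phi\|_*\le16\mu^2p^2(|I|^2+c)\le1.\tag{6}$$
As $\Phi$ vanishes when all variables equal $1$, we have $\Phi=\sum_{v\ne0}\Phi_v(\zeta^v-1)$. Let $\Phi'$ be the part of this sum with $|v|\le L$. By (6), $\|\Phi-\Phi'\|\le2^{1-L}$, so $\|\Psi e^\Phi-\Psi e^{\Phi'}\|=O(2^{-L})$.

Put $q=p/(1-p)$. We have $\Psi=\exp\big(\sum_{v\neq0}\psi_v(\zeta^v-1)\big)$, where for $1\le|v|\le L$,
$$\psi_v=\frac{(1-p)^{cL^2}}{T}\prod_y\binom{L^2}{v_y}q^{v_y}\ \ge\ \frac{(Lq)^{|v|}}{2T}.$$

To bound $\Phi_v$ for such $v$, set the variables outside the support of $v$ to zero, and let the others have modulus at most $1/(Lq)$. Since $\theta_y=\log(1-p)+\log(1+q\zeta_{y,J})$, we get $\sum_y|\theta_y|\le2pc+L\cdot\frac2L\le3$. Thus $|\Phi|\le9\mu^2$ on this polydisc, and Cauchy's estimate gives
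$$|\Phi_v|\le9\mu^2(Lq)^{|v|}\le\frac{18\lambda^2}{T}\,\psi_v\le\psi_v .$$

Consequently $\Psi e^{\Phi'}$ is a probability generating function. Both it and $\Psi$ describe a sum $\sum_v Y_v\,v$ with independent Poisson variables $Y_v$. The means of $Y_v$ differ by $\Phi_v$ when $|v|\le L$ and agree otherwise. Therefore
$$h^2(\Psi e^{\Phi'},\Psi)\le\sum_{1\le|v|\le L}\frac{\Phi_v^2}{2\psi_v}\le\frac{9\lambda^2}{T}\|\Phi\|\le\frac{144\lambda^4p^2(|I|^2+c)}{T^3}.$$
Multiplying both generating functions by $A_{I,S\cap I}$ does not increase $h^2$. Averaging over $I$ and $S\cap I$ then gives the bound $288\lambda^4p^2c/T^3$. This is $O(1/(L^2K))$, since $\lambda\le2L^4$, $pc\le L^{-9}$ and $K=cT^3$. □

The extra weight in Lemma 5.4 would dilute the distance from $V$. A second interpolation removes this loss.

**Lemma 5.5.** *There are distributions $\mathcal N,\mathcal Y$ of expected weight $O(c)$ such that $\mathcal Y$ is supported on flat configurations, $\mathcal N\ge\pi_1/2$, and $\mathcal N$ resembles $\mathcal Y$.*

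*Proof.* The difference between the observations of $\pi_\lambda$ and $\upsilon_\lambda$ is
$$f(\lambda)=e^{\lambda\theta(e_{[c],0})}\big(\mathbb E_S\,e^{\lambda\theta(d_0)}-1\big).$$
Since $\mathbb E_S\,d_0=0$, the function $f(\lambda)/\lambda^2$ is entire. For $|\lambda|\le5L^4$, its norm is at most $e\,(4pc)^2\le1$.

Put $\lambda_i=1+L^2i^2$ and $b_i=\ell_i/\lambda_i^2$. Applying Fact 5.3 to $f(1+L^2z)/(1+L^2z)^2$ gives
$$\Big\|f(1)-\sum_ib_if(\lambda_i)\Big\|\le3L4^{-L}.\tag{7}$$
Also, $\sum_i|b_i|\lambda_i\le\sum_i2/(L^2i^2)\le4/L^2$. Define
$$\mathcal Y=\upsilon_1+\sum_{b_i>0}2b_i\mathcal Y_{\lambda_i}+\sum_{b_i<0}|b_i|\upsilon_{\lambda_i},$$
$$\mathcal N=\pi_1+\sum_{b_i>0}b_i\big(2\mathcal N_{\lambda_i}-\pi_{\lambda_i}+\upsilon_{\lambda_i}\big)+\sum_{b_i<0}|b_i|\pi_{\lambda_i}.$$
By Lemma 5.4, both measures are nonnegative and have total weight $O(c)$. They have the same total mass, which lies in $[1,2]$, and we divide both by it.

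Let $\mathcal N^*$ be obtained from $\mathcal Y$ by replacing each $\mathcal Y_{\lambda_i}$ with $\mathcal N_{\lambda_i}$. Then $\mathcal N^*$ resembles $\mathcal Y$. Before normalization,
$$\mathcal N-\mathcal N^*=(\pi_1-\upsilon_1)-\sum_ib_i(\pi_{\lambda_i}-\upsilon_{\lambda_i}).$$
By (7), the observation of this difference has norm $O(2^{-L})$. Hence $\mathcal N$ resembles $\mathcal Y$. □

### 5.3 Packing into Blocks: Proof of Proposition 5.2

Draw $K$ independent rows from $\mathcal Y$ for the first input, and from $\mathcal N$ for the second. By Markov's inequality, the total weight is at most $C_1Kc$ with probability at least $0.99$, for some constant $C_1\ge1$. Set
$$N_0=\Big\lceil \frac{6C_1Kc}{TL}\Big\rceil,\qquad Q_0=\Big\lfloor \frac{N_0}{cL^9}\Big\rfloor,\qquad p=\frac{Q_0}{N_0},\qquad C_0=7C_1 .$$
Then $2N_0\le N$, $N_0TL\le C_0Kc\le m$, and $Q_0\ge2cT^2/L^{10}$.

Throw each run independently into one of $N_0$ bins of capacity $TL$. Sort each bin, truncate it if it overflows, and pad it with $\bot$. When the weight bound holds, the expected load of a bin is at most $TL/6$. Runs have length at most $T$, so by the Chernoff bound a bin overflows with probability at most $2^{-L}$. Thus with probability at least $0.98$ nothing is truncated and at most a sixth of the records differ from $\bot$.

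Now repeat every record $t=\lfloor m/(N_0TL)\rfloor$ times, concatenate the bins, and pad with $\bot$ to length $m$. Each stretched bin has length at least $m/(2N_0)\ge B$. Hence a block meets at most two bins.

**Distance.** If nothing is truncated, the first input lies in $V$. A row $2e_{S,0}$ is at $\ell_1$ distance $2\min(|S|,|\bar S|)\le c$ from the constant rows, and this quantity has mean at least $c-\sqrt c\ge c/4$. Since $\mathcal N\ge\pi_1/2$, Hoeffding's inequality shows that the distances of the rows of the second input sum to at least $Kc/16$ with probability at least $0.99$. That input is then at distance at least $tKc/(16m)\ge1/(32C_0)$ from $V$. We take this value as $\epsilon_0$.

**Indistinguishability.** An algorithm reading $cT^2/L^{10}$ blocks touches at most $Q_0$ bins. The bins are exchangeable, so we may assume that it opens the first $Q_0$, even if it is adaptive. Each run falls into these bins independently with probability $p$. Their contents are therefore generated from the $K$ row observations by the same random procedure for both inputs. By Lemma 5.5 and $K\le m$, the two views have total variation distance $O(K2^{-L})+O(1/L)\le0.1$. □

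### 5.4 Choosing Parameters: Proof of Theorem 5.1

We may assume $F\ge L^{33}$ in (a) and $G\ge L^{33}$ in (b), since at least one read is always needed.

**Part (a), when $F>k$.** The definition of $F$ then gives $F\le\sqrt{\min(D,N)}$, and we use the standard birthday argument, as in [1].

Choose an even $n_0$ with $\frac12\min(D,N)\le n_0<\min(D,N)$, and let $s=\lfloor N/n_0\rfloor$. In the first input, each of $n_0$ elements fills $s$ whole blocks. In the second, a random half of these elements fill $2s$ blocks each. In both, one further element fills the remaining blocks, and the blocks are randomly permuted.

Let $V$ be spanned by the distribution of the first input. The second input is $1/2$-far from $V$. The two views can be coupled until one of the $n_0$ elements is seen in two blocks, so $\Omega(\sqrt{n_0})$ reads are needed.

**Part (a), when $F\le k$.** Now the definition of $F$ gives
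$$F\le N,\qquad F^3\le kD,\qquad F^4\le k^2N.\tag{8}$$
Put $F_0=F/L^{11}$ and
$$T^*=\min\big(k/F_0,\sqrt{F_0}\big)\ge L^{11},\qquad c^*=F_0/T^{*2}=\max(F_0^3/k^2,1).$$
Checking the two possible values of $T^*$ against (8) and $k\le D$, we obtain
$$c^*T^{*3}\le k,\qquad c^{*2}T^{*3}\le D,\qquad c^{*2}T^{*2}\le N.$$
Let $c$ be the power of two in $(c^*,2c^*]$. Let $T$ be the largest power of two not exceeding $T^*/C$, for a large constant $C$. Then $T\ge L^{10}$, $K+1\le k$, $C_0Kc\le D\le m$ and $c^2T^2\le N$.

So the model of Proposition 5.2 has dimension at most $k$ and fits in $\mathbb R^D$. Testing it requires more than $cT^2/L^{10}=\Omega(F/L^{21})$ reads.

**Part (b).** With $k=n$ and $D=nn'$, the number $G$ is at most $k$ and satisfies (8). Choose $c$ and $T$ as above, with $G$ in place of $F$. Then $c\le n'$ and $K+1\le n$.

Turn $\bot$ into row $K+1$. To do so, assign columns in $[c]$ to the padding records as evenly as possible, uniformly at random among such assignments. Assume the events of Proposition 5.2.

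The first input is now a product distribution. Its first $K$ rows are constant, and its last row is constant because $c$ divides $m$.

Suppose the second input is within $\delta$ of a product $a\otimes b$, and put $\delta'=\delta+c/m$. Let $u$ be uniform on $[c]$. The last row is within $c/m$ of $\rho u$ for some $\rho\ge1/2$. Comparing last rows gives $\|b-u\|_1\le4\delta'$. Hence the input is within $5\delta'$ of $a\otimes u$, whose rows are constant on $[c]$. This forces $5\delta'\ge\epsilon_0$, so $\delta\ge\epsilon_0/6$.

Finally, we show that the new column labels are useless. We use a theorem of Diaconis and Freedman [6]: for an urn of $X$ balls in $c$ colors, $j$ draws with and without replacement differ by at most $2cj/X$ in $\ell_1$.

Here $X\ge m/2$. An algorithm reading $cT^2/L^{10}$ blocks sees $j\le m/(cL^{10})$ labels, because $N\ge c^2T^2$. Each draw with replacement is within $c/X$ of uniform. So the labels seen are within $O(L^{-10})$ of independent uniform labels, which the algorithm could generate itself. An independence tester with this many reads would therefore contradict Proposition 5.2. This completes the proof of Theorem 5.1.

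## 6 Open Problems

Our bounds for independence leave a gap when the two alphabets have similar size. For $n'=n$, $m=n^2$ a power of two, and $B\le n$, the complexity lies between $\tilde\Omega(n/B^{1/4})$ and $\tilde O(n/B^{1/6})$. It would be interesting to find the right exponent. For linear models, our lower bound concerns the hardest subspace of each dimension and constant $\epsilon$. The optimal dependence on $\epsilon$, and a characterization for each individual subspace, remain open.
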